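# The cost of fairness in ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes-optimal fair classifier is a single linear rule in the class-probabilities. We determine how large a plugin rule must be when performance and fairness are measured by AUCs. Every such problem has an integer *index* $r$. For the within-group and cross-group AUC gaps among $g$ groups, the index is generically $g$. First, we show that on every distribution, a rule built from $k$ linear functions of the class-probabilities has regret $O(k^{-1-1/r})$. Second, we show that this exponent is optimal under density assumptions, for scorers with $k$ values and, when $r\ge2$, for piecewise affine rules with $k$ pieces. Third, we show that no other parametrisation helps: for $r\ge2$, specifying an $\varepsilon$-optimal plugin rule takes $\varepsilon^{-r/(r+1)}$ bits in the worst case, up to a logarithmic factor. The main tool is a stability inequality for orderings of vectors under a skew-symmetric form.

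## 1 Introduction

Imagine a lender who must order loan applicants by creditworthiness, without using their ethnicity as an input. The ordering is judged by its AUC, the chance that a good borrower is placed above a bad one. A regulator adds that it should serve all groups equally well, for instance by having the same AUC within each. How complicated must a scoring rule be to come close to the best possible tradeoff?

For classification, Menon and Williamson (2017) showed that it can be very simple. The optimal fair classifier thresholds one linear combination of class-probabilities. Once the costs, priors and tradeoff parameter are fixed, the same combination works for every distribution. This justifies *plugin* methods, which estimate class-probabilities and then apply a small rule to them. They left open what happens for the AUC, and for sensitive features with more than two values.

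We settle how large the rule must be in that setting. The answer depends on one integer, the index $r$ of the objective. Our contributions are as follows.

- **C1:** on every distribution, a plugin rule made of $k$ linear functions has regret $O(k^{-1-1/r})$. Moreover, *any* scorer can be rounded to $k$ values at this price, plus a constant multiple of its own regret (Proposition 2, Corollary 3).
- **C2:** the exponent cannot be improved for scorers with $k$ values, nor, when $r\ge2$, for piecewise affine rules with $k$ pieces (Propositions 4, 5).
- **C3:** for $r\ge2$, any encoding of plugin rules that achieves regret $\varepsilon$ on all distributions needs order $\varepsilon^{-r/(r+1)}$ bits, and a logarithmic factor more suffices (Proposition 6).

With two groups and either the within-group or the cross-group AUC gap, the single linear function of classification thus typically becomes $\Theta(\varepsilon^{-2/3})$ of them. With $g$ groups it becomes $\Theta(\varepsilon^{-g/(g+1)})$. The same exponents govern the fairness frontier (§5.3).

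## 2 Background and notation

Table 1 lists the main symbols.

### 2.1 Bipartite ranking

Let $X$ be an instance and $Y\in\{0,1\}$ a target feature. A *scorer* $s$ assigns a real score $S$ to $X$, possibly at random, and independently for different individuals. For two independent individuals,

$$\mathrm{AUC}(s)=\tfrac12+\tfrac12\,\mathbb E[\operatorname{sign}(S-S')\mid Y=1,\,Y'=0].$$

A *$k$-band scorer* takes at most $k$ values, as do credit grades and risk deciles.

### 2.2 Fairness-aware ranking

Let $\bar Y\in\{1,\dots,g\}$ be a sensitive feature. The pair $(Y,\bar Y)$ falls in one of $K=2g$ *cells* $u$, with priors $\pi_u>0$. The class-probability vector

$$\eta(x)=\big(\mathbb P((Y,\bar Y)=u\mid X=x)\big)_u$$

lies in the probability simplex $\Delta\subset\mathbb R^K$. We write $\mu$ for the law of $\eta(X)$. Densities on $\Delta$ are taken with respect to the uniform distribution. A *plugin rule* is a possibly randomised map from $\Delta$ to $\mathbb R$, applied to $\eta(x)$.

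Let $A_{uv}(s)$ be the AUC of cell $u$ against cell $v$. Let $\mathrm{AUC}_{ab}=A_{(1,a),(0,b)}$ compare the positives of group $a$ with the negatives of group $b$. Two standard families of fairness measures are:

- the **within-group gaps** $\mathrm{AUC}_{aa}-\mathrm{AUC}_{bb}$ (Beutel et al., 2019; Borkan et al., 2019);
- the **cross-group gaps** $\mathrm{AUC}_{ab}-\mathrm{AUC}_{ba}$, or xAUC gaps (Kallus and Zhou, 2019).

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $g$, $K$ | Numbers of groups and cells | $Q$, $Q^*$ | Objective and its supremum |
| $\eta(x)$ | Class-probability vector | $\omega$ | Skew-symmetric form of $Q$ |
| $\mu$ | Law of $\eta(X)$ | $r$ | Index, half the rank of $\omega$ |

*Table 1: Main symbols.*

### 2.3 Existing work on fair ranking

Vogel et al. (2021) place these gaps in a common family and prove generalisation bounds within a fixed class of scorers. Narasimhan et al. (2020) give constrained training methods. Cui et al. (2021) post-process a ranking using the sensitive feature. We study the complementary question of how rich a class must be to approach the Bayes optimum. Singh et al. (2026) find limits on scoring in a different model, where documents are ranked separately for each query.

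## 3 Fairness measures as skew-symmetric forms

### 3.1 General pairwise measures

A *pairwise measure* is a linear combination $Q(s)=\sum_{u,v}w_{uv}(A_{uv}(s)-\frac12)$. Examples are $\mathrm{AUC}-\frac12$ and all the gaps above. The ranking version of Menon and Williamson's difference of risks is the following.

> **Problem 1.** Given pairwise fairness measures $G_1,\dots,G_m$ and $\lambda\in\mathbb R^m$, maximise
> $$Q_\lambda(s)=\mathrm{AUC}(s)-\tfrac12-\sum_j\lambda_jG_j(s).$$

For any pairwise measure, put $Q^*=\sup_sQ(s)$ and $\operatorname{reg}(s)=Q^*-Q(s)$.

**Lemma 1.** *Every pairwise measure satisfies $Q(s)=\mathbb E\big[\omega(\eta(X),\eta(X'))\,\mathbf 1\{S>S'\}\big]$, where*

$$\omega(p,p')=\sum_{u,v}\frac{w_{uv}}{2\pi_u\pi_v}\,(p_up'_v-p_vp'_u).$$

Thus $\omega(p,p')$ is the gain from ranking $p$ above $p'$.

### 3.2 The index of a measure

The form $\omega$ is skew-symmetric, so its rank is an even number $2r\le K$. We call $r$ the *index* of $Q$.

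**Example 1.** Suppose $\omega(p,p')=f(p)h(p')-h(p)f(p')$, with $f,h$ linear and $h\ge0$ on $\Delta$. The index is at most one, and sorting by $f/h$ orders every pair correctly. This covers the plain AUC. With two groups, it also covers a penalty on the AUC for predicting $\bar Y$ (Calders et al., 2013). In both cases $h=1$ on $\Delta$, so the optimal scorer is linear, as in classification.

**Example 2.** For within-group or cross-group gaps, $Q_\lambda=\sum_{a,b}w_{ab}(\mathrm{AUC}_{ab}-\frac12)$ with

$$w=q^+(q^-)^{\top}-\Lambda .$$

Here $q^+$ and $q^-$ are the group proportions among positives and negatives. The matrix $\Lambda$ ranges over traceless diagonal matrices for within-group gaps, and over skew-symmetric matrices for cross-group gaps. The index is the rank of $w$.

For $g\ge2$ the polynomial $\det w$ is not identically zero. For cross-group gaps with $g$ odd, take $\Lambda$ with kernel spanned by the first coordinate vector. In the other cases, take a large multiple of a nonsingular $\Lambda$. Hence **$r=g$ for almost every $\lambda$**.

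For two groups and one gap, $\det w=\pm\lambda(\lambda-\lambda_0)$. Here $\lambda_0=q_1^+q_1^--q_2^+q_2^-$ for the within-group gap, and $\lambda_0=q_1^+q_2^--q_2^+q_1^-$ for the cross-group gap. So $r=2$ unless $\lambda\in\{0,\lambda_0\}$.

### 3.3 Relation to existing work

Closed forms like Example 1 are known for multipartite ranking under a factorisation condition on the costs (Uematsu and Lee, 2015), and for sums of AUCs over several labels (Lukasik et al., 2025). Nowak-Vila et al. (2023) show that cyclic pairwise preferences make the optimal ordering depend on the marginal distribution. Proposition 6 measures this dependence.

Our propositions use only the form $\omega$, so they hold for any number $K\ge2$ of cells. In particular, they apply to the concordance index with $K$ ordered labels, where $r=\lfloor K/2\rfloor$.

## 4 Near-optimal fairness-aware scorers

### 4.1 Rounding a scorer to bands

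To *cut* a scorer into bands is to merge consecutive scores, splitting ties at random where needed.

**Proposition 2.** *There is a constant $C$, depending only on $K$, with the following property. For every distribution, pairwise measure of index $r\ge1$, scorer $s$ and $k\ge1$, one can cut $s$ into a $k$-band scorer $s_k$ with*

$$\operatorname{reg}(s_k)\le C\left(\operatorname{reg}(s)+Q^*\,k^{-1-1/r}\right).$$

Two features of this bound matter below. First, it assumes nothing about the distribution, and its second term is relative to $Q^*$. This gives a guarantee along the whole frontier. Second, it applies to every scorer, so it restricts what *all* near-optimal scorers can look like. This gives the lower bounds in Propositions 5 and 6.

The idea of the proof is as follows. Each stretch of a near-optimal ranking claims a cone of class-probability vectors that would best be placed in that stretch. Different stretches claim disjoint cones. If a stretch uses all $2r$ dimensions of $\omega$, its cone has large volume, so there are few such stretches. Any other stretch is close to a problem of smaller index, and is handled by induction.

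### 4.2 A plugin approach to fairness-aware ranking

**Corollary 3.** *In the same setting, there are distinct vectors $\theta_1,\dots,\theta_{k'}\in\mathbb R^K$, with $k'\le k$, and a scorer $s$ such that*

$$S\in\operatorname*{Argmax}_{b\le k'}\ \langle\theta_b,\eta(X)\rangle\ \text{ almost surely},\qquad Q(s)\ge\big(1-Ck^{-1-1/r}\big)\,Q^*.$$

*If $\mu$ has a density, the maximiser is almost surely unique. The rule is then constant on each of at most $k$ convex polytopes.*

A near-optimal fair ranker is therefore a cost-sensitive classifier with $k$ classes. By Lemma 1, replacing $\eta$ by an estimate $\hat\eta$ changes the value of every scorer by $O(\mathbb E\|\hat\eta(X)-\eta(X)\|_1)$.

### 4.3 Relation to existing work

For the plain AUC, the rate $k^{-2}$ is the classical rate for approximating a concave ROC curve by a polygon (Clémençon and Vayatis, 2009). For general pairwise objectives, the only earlier rate we know is the elementary $k^{-1}$ from bands of equal mass, used in dense ordering problems (Arora et al., 2002). The ordering problem of Lemma 1 also appears in Haim-Kislev's (2019) formula for the symplectic capacity of a polytope.

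Our proof adapts several ideas. The comparison of an ordering's value with a cut norm is in Charikar et al. (2007). The volume count is in the spirit of cap packings of convex bodies (Bárány and Larman, 1988). The passage to a penalised maximiser follows Cicalese and Leonardi (2012). The induction across scales resembles quantitative stratification (Cheeger and Naber, 2013).

## 5 Quantifying the accuracy-complexity tradeoff

### 5.1 Bands and affine pieces

**Proposition 4.** *Let $Q$ have index $r\ge1$, and let $\mu$ have a nonzero absolutely continuous part. There is $c>0$ such that, for all $k$, every $k$-band scorer has regret at least $c\,k^{-1-1/r}$.*

The hypothesis holds, for example, when the cells have Gaussian features with a common covariance and affinely independent means. It fails when the sensitive feature is an input, since $\mu$ then lies on $g$ edges of $\Delta$.

In Example 1, the loss comes only from using finitely many scores, and one formula removes it. For larger index, allowing the score to vary affinely on each piece does not improve the rate.

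**Proposition 5.** *Let $Q$ have index $r\ge2$. Suppose the density of $\mu$ is positive and Lipschitz on a compact convex set $D\subseteq\Delta$, and zero elsewhere. There is $c>0$ such that, for all $k$, every plugin rule that is affine on each of $k$ convex sets partitioning $D$ has regret at least $c\,k^{-1-1/r}$.*

The rule may be discontinuous, and scores from different pieces may interleave. The result thus covers oblique decision trees on $\eta$ with $k$ affine leaves, and ReLU networks on $\eta$ with $k$ activation regions. By Corollary 3, the optimal number of pieces for regret $\varepsilon$ is $\Theta(\varepsilon^{-r/(r+1)})$.

### 5.2 Arbitrary plugin rules

A different kind of formula might conceivably be much shorter. To rule this out, fix the priors $\pi$ and the measure $Q$. Call a list of plugin rules *$\varepsilon$-complete* if, for every distribution with these priors, some rule in the list has regret at most $\varepsilon$. Let $\operatorname{bits}(\varepsilon)$ be the binary logarithm of the smallest size of such a list.

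In Example 1 one rule suffices, so $\operatorname{bits}(\varepsilon)=0$. The same is true in fair classification.

**Proposition 6.** *If $Q$ has index $r\ge2$, there are $c,C>0$ such that, for all small enough $\varepsilon$,*

$$c\,\varepsilon^{-r/(r+1)}\ \le\ \operatorname{bits}(\varepsilon)\ \le\ C\,\varepsilon^{-r/(r+1)}\log(1/\varepsilon).$$

The lower bound allows arbitrary randomised rules and unlimited computation. Even with exact class-probabilities, a fair ranker needs this much information about the population.

### 5.3 The fairness frontier

For hard constraints we allow *mixtures*, as do Narasimhan et al. (2020). One scorer is drawn at random for the whole population, and its AUCs are averaged over the draw. For $\tau\ge0$, define

$$F(\tau)=\sup_s\mathrm{AUC}(s)-\sup\{\mathrm{AUC}:\ \text{mixtures with }\max_j|G_j|\le\tau\}.$$

Define $F_k(\tau)$ by restricting the second supremum to mixtures of $k$-band scorers. A *multiplier* at $\tau$ is a minimiser of $Q_\lambda^*+\tau\|\lambda\|_1$.

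**Corollary 7.** *For every distribution, all $\tau\ge0$ and all $k$,*

$$F_k(\tau)-F(\tau)\le C\,k^{-1-1/g},$$

*where $C$ depends only on $g$. A multiplier $\lambda$ exists at every $\tau$. If $Q_\lambda$ has index $r\ge1$ and $\mu$ has a nonzero absolutely continuous part, then $F_k(\tau)-F(\tau)\ge c\,k^{-1-1/r}$, with $c>0$ independent of $k$.*

Take such a $\mu$, two groups, and either gap of Example 2. If fairness has any cost, so that $F(\tau)>0$, then zero is not a multiplier. Hence $F_k(\tau)-F(\tau)=\Theta(k^{-3/2})$, unless the only multiplier is $\lambda_0$.

## 6 Conclusion and future work

The plugin approach extends from fair classification to fair ranking, but the rule must grow as the target regret shrinks. The exponent $r/(r+1)$ describes this growth, whether size is counted in bands, affine pieces or bits.

Several questions remain. Our constants grow quickly with the number of groups, and we give no efficient algorithm for finding the vectors of Corollary 3. The bounds of Proposition 6 differ by a logarithm. We also do not know whether the upper bound of Corollary 7 holds without mixtures.

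# Appendix

## A Proofs of results in main body

Let $\omega$ be a skew-symmetric form on a real vector space of dimension at most $K$, and put $L=K^3\ge8$. A *population* is a finite, compactly supported measure $\nu$ on this space, of mass $|\nu|$. A *ranking* of $\nu$ is a measure $\Pi$ on pairs $(p,t)$ whose marginals are $\nu$ and Lebesgue measure on $(0,|\nu|]$. Small positions $t$ stand for high scores. Put

$$Q(\Pi)=\iint_{t<t'}\omega(p,p')\,d\Pi\,d\Pi,\qquad Q^*(\nu)=\sup_\Pi Q(\Pi),\qquad \operatorname{reg}(\Pi)=Q^*(\nu)-Q(\Pi).$$

Intervals of positions are half-open. For an interval $I$, let $\nu_I$ be its population, $V(I)=\int p\,d\nu_I$ its total, and $Q(I)$ the value of the restricted ranking. For a partition into consecutive intervals,

$$Q(\Pi)=\sum_jQ(I_j)+\sum_{i<j}\omega(V(I_i),V(I_j)).\tag{1}$$

We use three elementary facts.

- Re-ranking inside disjoint intervals changes $Q(\Pi)$ by the sum of the changes in their values.
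- Exchanging adjacent intervals $I<J$ changes $Q(\Pi)$ by $-2\omega(V(I),V(J))$.
- An interval on which $p$ is independent of $t$ has value zero.

A scorer, with ties broken at random, therefore gives a ranking of $\mu$ with the same value. Conversely, each ranking of $\mu$ comes from the scorer that draws $-t$ conditionally on $p=\eta(x)$.

Finally, define the symmetric convex compact set $Z(\nu)$ and the *width* $W(\nu)$ by

$$Z(\nu)=\Big\{\int f(p)\,p\,d\nu:\ |f|\le1\Big\},\qquad W(\nu)=\max_{x,y\in Z(\nu)}\omega(x,y).$$

Both increase with $\nu$. Write $Z(I)$ and $W(I)$ when $\nu=\nu_I$; these are continuous in the endpoints of $I$. Let $N_a(\Pi)$ be the largest number of disjoint intervals of width at least $a$. Cutting off successive intervals of width exactly $a$ gives the *greedy partition*. It has at most $N_a(\Pi)$ such intervals, and one remainder of smaller width.

Lemmas 8–12 are proved in Appendix B, independently of this section's proofs.

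**Proof of Lemma 1.** Conditioning on $X,X'$ gives

$$A_{uv}(s)-\tfrac12=\frac{\mathbb E[\eta_u(X)\eta_v(X')\operatorname{sign}(S-S')]}{2\pi_u\pi_v}.$$

Exchange the two individuals on the event $S<S'$, and sum over $u,v$. ∎

**Proof of Proposition 2.** Let $\Pi$ be the ranking of $s$, and $W=W(\mu)$. If $W=0$, every scorer has value zero. Otherwise, with $C_r$ from Lemma 9, put

$$a=\max\big\{W(4C_r/k)^{2+1/r},\ 4C_r\operatorname{reg}(s)/k\big\}.$$

That lemma gives $N_a(\Pi)\le k/2$. So the greedy partition has at most $k$ parts $I_j$, which we take as bands. By (1) and Lemma 8,

$$\operatorname{reg}(s_k)=\operatorname{reg}(s)+\sum_jQ(I_j)\le\operatorname{reg}(s)+kLa/2 .$$

Now use $W\le8Q^*$, also from Lemma 8. ∎

**Proof of Corollary 3.** A $k$-band scorer is described by functions $f_b\ge0$ on $\Delta$ with sum one. Its value is $\sum_{b>b'}\omega(V_b,V_{b'})$, where $V_b=\int f_b\,p\,d\mu$. By weak-* compactness, the possible tuples $(V_b)$ form a compact convex set, so a best $k$-band scorer exists. Choose one with the fewest nonempty bands. Applying Proposition 2 to scorers whose regret tends to zero gives the stated bound on its value.

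Define $\theta_b$ by

$$\langle\theta_b,p\rangle=\omega\Big(p,\ \sum_{b'<b}V_{b'}-\sum_{b'>b}V_{b'}\Big).$$

This is the derivative of the value in $V_b$. First-order optimality says that $(f_b)$ maximises $\sum_b\int f_b\langle\theta_b,p\rangle\,d\mu$. Hence almost every $p$ is assigned only to maximising bands.

Suppose two nonempty bands had $\theta_b=\theta_{b'}$. Moving all of band $b$ into band $b'$ has zero linear effect, and quadratic effect $\pm\omega(V_b,V_b)=0$. This contradicts minimality. So after discarding empty bands, the $\theta_b$ are distinct. Ties then lie in finitely many hyperplane sections of $\Delta$. ∎

These two proofs apply to any skew-symmetric form and any probability measure on $\Delta$.

**Proof of Proposition 4.** Choose a nonzero $\mu_0\le\mu$ with bounded density. A $k$-band scorer splits $\mu$ into populations $f_b\mu$. Let $m_b$ be the mass of $f_b\mu_0$. Re-ranking within bands and using Lemmas 8 and 10 gives

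$$\operatorname{reg}(s)\ge\sum_bQ^*(f_b\mu)\ge\tfrac18\sum_bW(f_b\mu_0)\ge c\sum_bm_b^{2+1/r}\ge c\,|\mu_0|^{2+1/r}k^{-1-1/r}.$$

The last step is Jensen's inequality. ∎

**Proof of Proposition 5.** We may assume $\operatorname{reg}(s)\le k^{-1-1/r}$. Discard null pieces. Call the infimum and supremum of the score on each piece *breakpoints*; there are at most $2k$. Cut the ranking just before and just after the individuals tied at each breakpoint, and also at the positions $j/k$.

This gives at most $5k$ intervals, each of mass at most $1/k$. Those of mass below $1/(10k)$ carry at most half the total mass. So at least $k/2$ have mass at least $1/(10k)$.

Put $a=A\,k^{-2-1/r}$. By Lemma 9,

$$N_a\le C_r\big[(W(\mu)/A)^{r/(2r+1)}+1/A\big]\,k\le k/4$$

for a large constant $A$. Hence at least $k/4$ of the intervals $J$ have $|\nu_J|\ge1/(10k)$ and $W(J)<a$.

Fix $0<h\le1/3$. Each such $J$ contains an interval $I$ with

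$$|\nu_I|\ge c\,h\,|\nu_J|,\qquad |Q(I)|\le C\,h^3\,W(J).$$

If $J$ consists of tied individuals, any subinterval of relative mass $h$ will do, since its value is zero. Otherwise, the interior of the score range of $J$ contains no breakpoint, and Lemma 11 applies.

By Lemmas 8 and 10,

$$Q^*(\nu_I)-Q(I)\ge\big(c'h^{2+1/r}-CAh^3\big)\,k^{-2-1/r}.$$

Since $r\ge2$, the bracket is positive for a small constant $h$. Summing these gains over the $k/4$ disjoint intervals proves the claim. ∎

**Proof of Proposition 6.** Constants here may depend on $\pi$ and $\omega$.

*Upper bound.* Replace $p=\eta(X)$ by $\tilde p=(1-\varepsilon)p+\varepsilon U$, with $U$ independent and uniform on $\Delta$. Using $\tilde p$ in Lemma 1 changes every value by $O(\varepsilon)$. The law of $\tilde p$ has density at most $\varepsilon^{1-K}$. So by Corollary 3, with $k=\lceil\varepsilon^{-r/(r+1)}\rceil$, some argmax rule applied to $\tilde p$ has regret $O(\varepsilon)$. Changing that rule on a set of uniform measure $\delta=\varepsilon^K$ costs a further $O(\varepsilon)$.

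It remains to bound the size $M$ of a family of argmax rules that differ pairwise on sets of measure more than $\delta$, since a maximal such family gives the list. Break ties by the lowest index. Following Dudley (1978), $n=\lceil2\delta^{-1}\log M\rceil$ uniform points distinguish all $M$ rules with positive probability. A rule's values at these points are determined by the signs of at most $nk^2$ linear forms in $kK$ variables. Hence $M\le(2nk^2+1)^{kK}$, which gives $\log M=O(k\log(1/\varepsilon))$. Rescale $\varepsilon$ by a constant.

*Lower bound.* We draw a random population and show that any fixed rule is near-optimal for it with exponentially small probability.

Choose a complement $E$ of $\ker\omega$ that contains a relative interior point of $\Delta$. Let $\mu_0$ be uniform on $E\cap\Delta$. Draw a Poisson$(n)$ number of independent points from $\mu_0$. Give each the mass $m=\beta/(2n)$, where $\beta=\min_u\pi_u$.

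With probability at least $1/2$ there are at most $2n$ points; call such a draw *valid*. In a valid draw, $\pi$ minus the weighted sum of the points is a nonnegative vector. So one further atom in $\Delta$ completes them to a probability measure with mean $\pi$. Any such measure is the law of a class-probability vector: take $X=\eta(X)$.

Fix a plugin rule. Draw one score independently for each atom, and break ties at random. Call the resulting ranking the *realisation*. As $\omega(p,p)=0$, the regret of the rule equals the expected regret of its realisation, given the population. We claim that

$$\mathbb P\big(\text{the draw is valid and the realisation has regret}\le c\,n^{-1-1/r}\big)\le e^{-cn}\tag{2}$$

for large $n$, with $c>0$ independent of the rule.

Cut the ranking that the rule induces on $\mu_0$ into $n$ *bins* of equal mass. The bins receive independent Poisson$(1)$ numbers of points. Within a bin, the points have a law bounded by $n\mu_0$. If a bin receives exactly two points, they are adjacent in the realisation, except for at most one bin split by the extra atom.

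Take $\delta$ from Lemma 12, and a large constant $A$. Call a bin *wide* if two independent points from it satisfy $|\omega(p,p')|>An^{-1/r}$ with probability more than $\delta$.

Suppose at least half the bins are wide. Each contains exactly two points, forming such a pair, with probability at least $\delta/(2e)$. By Chernoff's bound, outside an event of probability $e^{-cn}$, the realisation has $c_1n$ disjoint intervals of width at least $a=m^2An^{-1/r}$. Here $c_1$ does not depend on $A$. Lemma 9 gives

$$c_1n\le C\,A^{-r/(2r+1)}\,n+C\operatorname{reg}/a .$$

Fix $A$ so that the first term on the right is at most $c_1n/2$. Then the regret is at least a constant times $na$, which is of order $n^{-1-1/r}$.

Suppose instead that at least half the bins are not wide. By Lemma 12, three points from such a bin form a cycle with margin $c_An^{-1/r}$ with probability at least $c_A$. Every ordering of a cycle gets some pair wrong. So with probability at least $c_A/(6e)$, the bin contains exactly two points, with $p$ ranked above $p'$ and $\omega(p,p')<-c_An^{-1/r}$. By Chernoff's bound, outside an event of probability $e^{-cn}$, this happens in a constant fraction of the bins. Exchanging each such adjacent pair gains at least $2m^2c_An^{-1/r}$. This proves (2).

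By (2) and Markov's inequality, the probability that the draw is valid and the rule has regret at most $\frac c2n^{-1-1/r}$ is at most $2e^{-cn}$. A list that serves every valid draw must therefore have at least $e^{cn}/4$ members. Take $n=\lfloor(c/(2\varepsilon))^{r/(r+1)}\rfloor$. ∎

**Proof of Corollary 7.** Let $\mathcal A$ be the convex hull of the vectors $(\mathrm{AUC}-\frac12,G_1,\dots,G_m)$ over all scorers. Let $\mathcal A_k$ be the compact convex hull over $k$-band scorers. Every linear functional of this vector is a pairwise measure of index at most $g$.

Put $\varepsilon=Ck^{-1-1/g}$; the upper bound is trivial unless $\varepsilon<1$. Corollary 3 compares the support functions of the two sets and gives $(1-\varepsilon)\mathcal A\subseteq\mathcal A_k$. Scaling by $1-\varepsilon$ preserves the constraints and lowers the AUC by at most $\varepsilon/2$. This proves the upper bound.

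Reversing a scorer negates its vector, so $\mathcal A$ is symmetric. The origin thus lies in its relative interior, and satisfies the polyhedral constraints. By Lagrange duality (Rockafellar, 1970, Theorem 28.2), a multiplier $\lambda$ exists, and the constrained supremum of $\mathrm{AUC}-\frac12$ equals $Q^*_\lambda+\tau\|\lambda\|_1$. By Proposition 4, any feasible mixture of $k$-band scorers has

$$\mathrm{AUC}-\tfrac12\le\mathbb E\,Q_\lambda+\tau\|\lambda\|_1\le Q_\lambda^*+\tau\|\lambda\|_1-c\,k^{-1-1/r}.\qquad∎$$

## B Helper results

**Lemma 8.** *For every population $\nu$:*

1. *There is a Euclidean norm on the span of $Z(\nu)$, called its John norm, whose unit ball lies in $Z(\nu)$ and for which $\int|p|\,d\nu\le\sqrt L$. In particular, $|\omega(x,y)|\le W(\nu)|x||y|$.*
2. *Every ranking satisfies $|Q(\Pi)|\le LW(\nu)/2$ and $N_a(\Pi)\le\sqrt{LW(\nu)/a}$.*
3. *$Q^*(\nu)\ge W(\nu)/8$.*

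**Proof.** The support function of $Z(\nu)$ at a linear functional $f$ is $\int|f|\,d\nu$. So $\nu$ is carried by the span of $Z(\nu)$. John's theorem gives an ellipsoid $B$ with $B\subseteq Z(\nu)\subseteq\sqrt K B$. In orthonormal coordinates for $B$,

$$\int|p|\,d\nu\le\sum_j\int|p_j|\,d\nu\le K\sqrt K .$$

This proves (1), and with it the first half of (2).

Put $\ell(I)=\int|p|\,d\nu_I$. Then $W(I)\le W(\nu)\ell(I)^2$, and the lengths $\ell(I)$ of disjoint intervals sum to at most $\sqrt L$. This gives the second half.

For (3), the maximum defining $W$ is attained by two functions with values $\pm1$. Their signs split $\nu$ into four parts, whose totals satisfy

$$W(\nu)=2\,\big|\omega(V_{++}-V_{--},\ V_{+-}-V_{-+})\big| .$$

So two of the parts have totals with $\omega(V,V')\ge W(\nu)/8$. Use these as consecutive bands. Place the rest as one band before or after them, whichever contributes a nonnegative amount. ∎

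**Lemma 9 (Stability).** *Put $\alpha_r=r/(2r+1)$. For each $r\ge0$ there is $C_r>0$, depending only on $r$ and $K$, such that the following holds. If $\omega$ has rank at most $2r$, then every ranking $\Pi$ of every population $\nu$ satisfies, for all $a>0$,*

$$N_a(\Pi)\le C_r\left[\Big(\frac{W(\nu)}a\Big)^{\alpha_r}+\frac{\operatorname{reg}(\Pi)}a\right].$$

**Proof.** We use induction on $r$. For $r=0$ we have $N_a=0$. Let $r\ge1$, and write $W=W(\nu)$ and $\alpha=\alpha_r$.

We may assume $a\le W$, since otherwise $N_a=0$. By induction we may also assume the rank is exactly $2r$. Passing to the quotient by $\ker\omega$ changes none of the quantities, because a ranking of the image population lifts by conditioning. So let $\omega$ be nonsingular on a space $E$ of dimension $2r$.

For any Euclidean norm on a subspace of $E$, the form has an orthonormal normal form

$$\omega=\sum_{j\le r}\sigma_j\,e^*_{2j-1}\wedge e^*_{2j},\qquad\sigma_1\ge\dots\ge\sigma_r\ge0 .$$

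Absent blocks count as zero, so $\sigma_r=0$ on a proper subspace. Normalise the volume $|\omega^r|$ so that every Euclidean unit ball in $E$ has volume $\sigma_1\cdots\sigma_r$. For the John norm of a population, $\sigma_1$ is at most its width.

Since $\alpha_{r-1}<\alpha$, we can fix $M>1$ with

$$1+C_{r-1}\big[(4M)^{\alpha_{r-1}}+2\big]\le M^\alpha/2 .\tag{3}$$

Then put

$$\kappa=\frac1{512L},\qquad\theta=\frac1{2LM},\qquad\xi=\min\Big\{\frac\kappa2,\frac1{2M}\Big\}.$$

Call an interval $I$ of positive width *round* if its own John norm has $\sigma_r\ge\theta W(I)$, and *flat* otherwise.

*Step 1: a penalised maximiser.* The functional $Q+(\xi a/L)N_a$ is bounded on rankings of $\nu$. From now on let $\Pi$ come within $\xi a/L$ of its supremum. Any ranking $\Pi_0$ then satisfies

$$N_a(\Pi_0)\le N_a(\Pi)+1+\frac{L\operatorname{reg}(\Pi_0)}{\xi a}.$$

So it suffices to prove $N_a(\Pi)\le C(W/a)^\alpha$.

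Let $W(I)\ge a$. An *$I$-move* re-ranks the population of $I$, and may reinsert part of it as one block at a position outside $I$. Consider a largest family of disjoint intervals of width at least $a$. At most $\sqrt{LW(I)/a}+2$ of them meet $I$, by Lemma 8. The others survive the move, because an insertion can only increase a width. By the choice of $\Pi$,

$$\text{every $I$-move gains at most }\ \frac{\xi a}L\Big(\sqrt{LW(I)/a}+3\Big)\le\xi\,W(I).\tag{4}$$

*Step 2: each interval claims a cone.* Let $W(I)\ge a$. By (4) and Lemma 8, $Q(I)\ge W(I)/16$.

Cut $I$ into $16L$ subintervals with equal values of $\int|p|$, measured in the John norm of $I$. The absolute values of their $Q$-values sum to at most

$$16L\cdot\tfrac12W(I)\Big(\frac{\sqrt L}{16L}\Big)^2=\frac{W(I)}{32}.$$

By (1), their totals $V_j$ satisfy $\sum_j\omega(V_1+\dots+V_{j-1},V_j)\ge W(I)/32$. One term is at least $\kappa W(I)$. So $I$ contains adjacent intervals $J_1=(t_0,t_I]$ and $J_2=(t_I,t_2]$ with

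$$\omega(V(J_1),V(J_2))\ge\kappa W(I).$$

Put $v_I=V(J_1)+V(J_2)$. For $x\in E$, define $\varphi_x(t)=\omega(V((0,t]),x)$, which is linear in $x$. Then

$$\varphi_{v_I}(t_0)=\varphi_{v_I}(t_2)\le\varphi_{v_I}(t_I)-\kappa W(I).$$

Let $t\notin I$. Moving the block $J_1\cup J_2$ to position $t$ gains $2(\varphi_{v_I}(t)-\varphi_{v_I}(t_0))$. Hence (4) gives

$$\varphi_{v_I}(t)-\varphi_{v_I}(t_I)\le(\xi/2-\kappa)\,W(I).\tag{5}$$

Next let $Z^+(I)=\{\int fp\,d\nu_I:0\le f\le1\}$, a translate of $\frac12Z(I)$. Take $q=\int fp\,d\nu_I$ in this set, and let $e$ be the endpoint of $I$ on the side of $t$. Gather the population $f\nu_I$ at that end of $I$. This loses at most $LW(I)$, by Lemma 8. Moving it on to $t$ then gains $2(\varphi_q(t)-\varphi_q(e))$. Also $|\varphi_q(e)-\varphi_q(t_I)|\le W(I)$, by the definition of width. So (4) gives

$$\varphi_q(t)-\varphi_q(t_I)\le\Big(\frac{L+\xi}2+1\Big)W(I)\le L\,W(I).\tag{6}$$

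Put $P_I=v_I+\frac\kappa{2L}Z^+(I)$. By (5), (6) and $\xi<\kappa$,

$$\varphi_x(t)<\varphi_x(t_I)\quad\text{for all }x\in P_I\text{ and }t\notin I .$$

This also holds for positive multiples of $x$. For disjoint intervals $I,I'$ of width at least $a$, positive multiples of $P_I$ and $P_{I'}$ are therefore disjoint. Indeed, a common point $x$ would give $\varphi_x(t_{I'})<\varphi_x(t_I)<\varphi_x(t_{I'})$.

*Step 3: round intervals are few.* Take $n$ disjoint round intervals of width $b\ge a$. Each has $\operatorname{vol}Z(I)\ge(\theta b)^r$.

Now use the John norm of the whole population, whose unit ball has volume at most $W^r$. Put $\ell_I=\int|p|\,d\nu_I$, so that $\sum_I\ell_I\le\sqrt L$. The sets $P_I/(2\ell_I)$ lie in the unit ball, and are disjoint by Step 2. Hence

$$\sum_I\Big(\frac\kappa{8L\,\ell_I}\Big)^{2r}(\theta b)^r\le W^r .$$

By convexity, $\sum_I\ell_I^{-2r}\ge n^{2r+1}L^{-r}$. Therefore

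$$n\le C\,(W/b)^\alpha .\tag{7}$$

*Step 4: flat intervals branch slowly.* Let $I$ be flat, of width $b\ge a$. On the span of $Z(I)$, delete the block with coefficient $\sigma_r$ from the normal form. This gives a form $\omega'$ of rank at most $2r-2$, with $|(\omega-\omega')(x,y)|\le\theta b|x||y|$ in the John norm of $I$.

Replacing $\omega$ by $\omega'$ changes the width of any subinterval by at most $\theta Lb=b/(2M)$. It changes the value of any ranking of $\nu_I$ by at most half as much. So for $\omega'$, the interval $I$ has width at most $2b$. By (4), its ranking has regret at most $\xi b+b/(2M)\le b/M$.

A subinterval of $\omega$-width at least $b/M$ has $\omega'$-width at least $b/(2M)$. By induction, the number of disjoint such subintervals is at most

$$C_{r-1}\big[(4M)^{\alpha_{r-1}}+2\big].\tag{8}$$

*Step 5: summing over scales.* Write $N(b)=N_b(\Pi)$. For $a\le b\le W$, take the greedy partition at width $b$, and any family of disjoint intervals of width at least $b/M$.

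At most $N(b)$ members of the family cross a cut point. The number inside a flat part of width $b$ is bounded by (8). The number inside a round part, or inside the remainder, is at most $\sqrt{LM}$, by Lemma 8. So (3) and (7) give

$$N(b/M)\le\tfrac12M^\alpha N(b)+C'(W/b)^\alpha .$$

The numbers $u_j=M^{-j\alpha}N(WM^{-j})$ thus satisfy $u_0\le\sqrt L$, and $u_{j+1}\le u_j/2+C'$ whenever $WM^{-j}\ge a$. They stay bounded by a constant. Choose $j$ with $WM^{-j-1}<a\le WM^{-j}$. Then

$$N(a)\le u_{j+1}M^{(j+1)\alpha}\le C\,(W/a)^\alpha .\qquad∎$$

**Lemma 10.** *Let $\omega$ have rank $2r\ge2$ on $\mathbb R^K$. If a population $\nu$ on $\Delta$ has density at most $B$ and mass $m$, then $W(\nu)\ge c\,B^{-1/r}m^{2+1/r}$, where $c>0$ depends only on $\omega$.*

**Proof.** Assume $m>0$. The John ball of $\nu$ lies in $Z(\nu)$, which lies in the standard ball of radius $m$. Write it as the image of the standard unit ball under $mT$, with $T$ positive definite and $\|T\|\le1$.

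By Lemma 8 and Markov's inequality, half the mass of $\nu$ has John norm at most $2\sqrt L/m$. This mass occupies a subset of $\Delta$ of uniform measure at least $m/(2B)$. The dilated John ball contains that subset, and all segments joining it to the origin. Comparing volumes gives $\det T\ge c\,m/B$.

Let $\Omega$ be the matrix of $\omega$. Let $d(\cdot)$ denote the product of the $2r$ largest singular values, which is submultiplicative. All singular values of $T^{-1}$ are at least one, so

$$0<d(\Omega)\le d(T^{-1})^2\,d(T\Omega T)\le(\det T)^{-2}\,\|T\Omega T\|^{2r}.$$

Finally, $W(\nu)\ge m^2\|T\Omega T\|$. ∎

**Lemma 11.** *In the setting of Proposition 5, let $J$ consist of the individuals whose scores lie in a given open interval. Suppose the score range of each piece either contains that interval or misses it. For $0<h\le1/3$, there is an interval $I\subseteq J$ with $|\nu_I|\ge c\,h|\nu_J|$ and $|Q(I)|\le Ch^3W(J)$. The constants depend only on $K$ and the density $\varrho$ of $\mu$.*

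**Proof.** Rescale the score interval to $(0,1)$. For each piece that meets it, let $P$ be the closure of the part with scores in $(0,1)$. Disintegrate the uniform measure on $P$ into its slices $P_t$ of score $t$. Brunn's theorem says that the slice volume, raised to the power $1/(K-2)$, is concave in $t$. So for $t\in[\frac13,\frac23]$, the slice volume is within constant factors of $\operatorname{vol}P$.

Let $f$ be linear, and put $M_f=\max_P|f|$ and $F_P(t)=\int_{P_t}f\varrho$. On the middle third, $|F_P(t)|\le CM_f\operatorname{vol}P$.

Take $t<t'$ in the middle third. Contract $P$ towards a point of score $1$ by the factor $1-\beta$, where $\beta=(t'-t)/(1-t)$. This maps $P_t$ into $P_{t'}$ and scales slice volume by $(1-\beta)^{K-2}$. It changes each of the nonnegative functions $f_+\varrho$ and $f_-\varrho$ by at most $C\beta M_f$. Hence

$$\int_{P_{t'}}f_\pm\varrho\ \ge\ \int_{P_t}f_\pm\varrho-C(t'-t)M_f\operatorname{vol}P .$$

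Contracting towards a point of score $0$ gives the same bound with the two slices exchanged. So $|F_P(t')-F_P(t)|\le C(t'-t)M_f\operatorname{vol}P$.

On a convex body, the maximum of the absolute value of an affine function is at most a dimensional constant times its mean. This follows from John's theorem and the equivalence of norms. So $M_f\operatorname{vol}P\le C\int_P|f|\,d\mu$.

Now sum over the pieces, and put $v(t)=\sum_P\int_{P_t}p\,\varrho$. Since $\int|f|\,d\nu_J$ is the support function of $Z(J)$, on the middle third we have

$$v(t)\in C\,Z(J),\qquad v(t')-v(t)\in C\,|t'-t|\,Z(J).$$

Thus $|\omega(v(t),v(t'))|=|\omega(v(t),v(t')-v(t))|\le C^2|t'-t|\,W(J)$. Let $I$ correspond to the scores between $\frac13$ and $\frac13+h$. Integrating over pairs of scores bounds $|Q(I)|$. The slice volumes and the bounds on $\varrho$ give the claim on its mass. ∎

**Lemma 12.** *Let $\omega$ be nonsingular on a space of dimension $2r\ge4$. Let $\mu_0$ be a probability measure with bounded density on an affine hyperplane $H$ not containing the origin. There is $\delta>0$, and for each $A\ge1$ a constant $c_A>0$, with the following property. Let $p,p',p''$ be independent draws from a probability measure $\nu\le n\mu_0$, and suppose*

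$$\mathbb P\big(|\omega(p,p')|>An^{-1/r}\big)\le\delta .$$

*Then, with probability at least $c_A$, all of $\omega(p,p')$, $\omega(p',p'')$ and $\omega(p'',p)$ exceed $c_An^{-1/r}$.*

**Proof.** We first show that every compact $S\subset H$ of positive measure contains a strict cycle, by a Steinhaus-type argument.

Choose $e$ with $H=\{p:\omega(e,p)=1\}$, and a point $o\in H$. Let $E_0\ne\{0\}$ be the $\omega$-orthogonal complement of $e$ and $o$. Points of $H$ can be written $p=o+ye+z$ with $z\in E_0$, and then

$$\omega(p,p')=y-y'+\omega(z,z').$$

For $u\in E_0$, the map $T_u(y,z)=(y+\omega(z,u),\,z+u)$ preserves measure and satisfies $\omega(T_up,T_{u'}p)=\omega(u,u')$. Take $u_1,u_2$ with $\omega(u_1,u_2)>0$, and $u_3=-u_1-u_2$. The points $T_{u_i}p$ form a strict cycle for every $p$. As $u\to0$, the measure of $S\setminus T_u^{-1}S$ tends to zero. So for small $u_i$, some such cycle lies in $S$.

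Next we normalise $\nu$. Draw $2r+1$ points from it, and consider the simplex of largest volume spanned by $2r$ of them. The remaining point has barycentric coordinates in $[-1,1]$. So this largest volume is at most $t$ with probability at most $Cnt$. By symmetry, independent points $p_1,\dots,p_{2r}$ span volume at least $c/n$ with probability at least $1/(4r+2)$.

Choose $\delta$ with $(2r^2+4r)\delta<1/(4r+2)$. By a union bound and Markov's inequality, we can fix such points so that also:

- $|\omega(p_i,p_j)|\le An^{-1/r}$ for all $i,j$;
- the set of $p$ with $\max_j|\omega(p,p_j)|\le An^{-1/r}$ has $\nu$-measure at least $1/2$.

Put $\Gamma_{ij}=n^{1/r}\omega(p_i,p_j)$. The entries of $\Gamma$ are bounded by $A$. Its Pfaffian is, up to sign and a fixed factor, $n$ times the volume of the simplex. So $\Gamma$ lies in a compact set of nonsingular skew-symmetric matrices, and the simplex has volume at most $C_A/n$.

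Pass to barycentric coordinates $x$, in which $n^{1/r}\omega(p,p')=x^\top\Gamma x'$. The restriction of $\nu$ to the set above has a density $f\le C_A$ of mass at least $1/2$, supported in a ball of radius $C_A$. Such densities form a weak-* compact set. The functional

$$\iiint\min\big\{x^\top\Gamma x',\ x'^\top\Gamma x'',\ x''^\top\Gamma x\big\}_+\,f(x)f(x')f(x'')\,dx\,dx'\,dx''$$

is jointly continuous in $(\Gamma,f)$. It is positive, because the support of $f$ contains a strict cycle. By compactness it has a positive lower bound that does not depend on $\nu$ or $n$. The integrand's first factor is bounded in terms of $A$, so the claim follows. ∎
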